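\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[subsection]
\renewcommand{\thelemma}{\Alph{subsection}.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\KD}{K_{\mathrm{LQG}}^{\mathrm{D}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{On the Minimax Sample Complexity of LQG Control:\\ Optimal Controllers from Fewer Samples than States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

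\begin{abstract}
We determine, up to logarithmic factors, how much input, state, and output data is needed to learn the Linear Quadratic Gaussian (LQG) controller of an unknown and possibly unstable plant with $n$ states, $m$ inputs, and $p$ outputs. When all states are weighted equally, the number of samples needed for an excess cost $\varepsilon$ is of order $mp/\varepsilon+\sqrt{nmp/\varepsilon}$, which grows only as the square root of the state dimension. For a general state weight, we express the minimax rate through its eigenvalues. A closed-form gain computed from open-loop data attains this rate, and adaptive experiments cannot improve it. We also show that, for every plant with well-conditioned process noise, so little data is asymptotically useless for estimating the LQR gain, the Kalman filter, or the input and output matrices. Thus the LQG controller is polynomially cheaper to learn than either of its two factors. Finally, recording costs instead of states raises the requirement to at least order $nmp/\varepsilon$.
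\end{abstract}

\section{Introduction}
Let a plant with state $x(t)\in\real^n$, input $u(t)\in\real^m$, and output $y(t)\in\real^p$ evolve as
\begin{equation}\label{eq:system}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
where $w(t)\sim\mc N(0,Q_w)$, $v(t)\sim\mc N(0,R_v)$, and $x(0)\sim\mc N(0,\Sigma_0)$ are all independent. A causal, linear, time-invariant output-feedback controller of any finite order has cost
\begin{equation}\label{eq:cost}
J=\lim_{t\to\infty}\E\big[x(t)^\T Q_xx(t)+u(t)^\T R_uu(t)\big]
\end{equation}
if it is internally stabilizing, and $J=\infty$ otherwise. The minimum $J^*$ is attained by $u(t)=K\hat x(t)$, where $K$ is the Linear Quadratic Regulator (LQR) gain and $\hat x$ is the estimate of the Kalman filter with gain $F$ \cite{ZDG}. In terms of the stabilizing solutions $P$ and $\Sigma$ of the control and filtering Riccati equations,
\[
\Psi=R_u+B^\T PB,\quad K=-\Psi^{-1}B^\T PA,\quad
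\Lambda=R_v+C\Sigma C^\T,\quad F=\Sigma C^\T\Lambda^{-1}.
\]

Fix $\gamma\ge1$ and $\rho\in[1/2,1)$. The weights are known, with $0\preceq Q_x\preceq I$ and $\gamma^{-1}I\preceq R_u\preceq\gamma I$. The plant is only known to lie in the class $\mc S$ defined by two conditions:
\begin{itemize}
\item[(A1)] the spectral norms of $A,B,C,Q_w$ are at most $\gamma$, and the eigenvalues of $R_v$ and $\Sigma_0$ lie in $[1/\gamma,\gamma]$;
\item[(A2)] $P$ and $\Sigma$ exist and have norm at most $\gamma$, and $\|(A+BK)^t\|\le\gamma\rho^t$ and $\|(A-FCA)^t\|\le\gamma\rho^t$ for all $t\ge0$.
\end{itemize}
The matrix $A$ may be unstable, and no sparsity, low rank, or minimality is assumed.

Al Makdah and Pasqualetti \cite{AP} learn the LQG controller from $N$ open-loop trajectories in which the state is also recorded. They estimate the LQR gain and the Kalman filter and then compose the two. Their formulas avoid system identification, yet they need $N>n$, as identification would. This leaves two questions. What is the true sample complexity of the problem? Can bypassing the model actually save data? We answer both.

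\noindent\textbf{Related work.}
Finite-sample guarantees for LQR and LQG control through an identified model appear in \cite{Dean,Mania}, and in \cite{Zheng} for costs that weight only inputs and outputs. For state-weighted costs, \cite{AP} uses recorded states and \cite{Tian} uses recorded costs. Both require a number of samples at least linear in $n$. The ambient dimension has been removed from LQR bounds when the noise covariance has bounded trace \cite{Perdomo}, which excludes $Q_w=I$. Stabilization alone is possible from fewer than $n$ samples when few modes are unstable \cite{Hu}.

For optimal control, the existing theory favors identification. Noise-free data that determine the LQR gain also determine the model, except in a degenerate case \cite{vW}. Standard model-free methods need more samples than model-based ones \cite{TuRecht}. For a fixed plant and $N\to\infty$, certainty equivalence matches the local minimax lower bounds for LQR \cite{Wag} and LQG control \cite{Lee}. Further lower bounds are given in \cite{Tsiamis,He}. To our knowledge, none of these works determines the dependence of state-weighted LQG control on $n$, or reaches a near-optimal cost on $\mc S$ with $o(n)$ samples.

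Several of our tools are borrowed. That a quadratic functional of a vector is easier to estimate than the vector, by removing diagonal terms and truncating, is classical \cite{BR,DN}. This fact has been used to estimate the \emph{value} of the best predictor or policy from sublinear data \cite{KV,KVB}. Here it yields the policy itself. Repeated experiments serve as instruments for model-reference control in \cite{Mejari}. Static feedback from an input-output window is developed in \cite{Behav}, planning with a regressed output predictor in \cite{SPC}, and the estimation of a quadratic form on the window in \cite{Tian}. Our lower bounds pass from Fisher information to mutual information as in \cite{Aras}.

\noindent\textbf{Contributions of the paper.}
We give a closed-form data-driven LQG gain and bound its excess cost (Theorem~\ref{thm:upper}). We prove a lower bound for adaptive experiments that matches it, up to logarithms, in the sample size, in $n$, $m$, and $p$, and in the spectrum of $Q_x$ (Theorem~\ref{thm:lower}). For $Q_x=I$ and fixed $m$, $p$, and accuracy, the sample complexity is $\Theta(\sqrt n)$, with no logarithmic gap. We then show that this rate cannot be reached by first estimating the model, the LQR gain, or the Kalman filter accurately (Theorem~\ref{thm:factors}), nor by any method that sees costs instead of states (Theorem~\ref{thm:cost}).

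\noindent\textbf{Organization of the paper.}
Section~\ref{sec:setup} describes the data and recalls some identities. Section~\ref{sec:main} states and illustrates the results, and Section~\ref{sec:concl} discusses what remains open. The Appendix contains the proofs.

\noindent\textbf{Notation.}
We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_\F$ for the Euclidean, spectral, and Frobenius norms, and $|x|_P^2=x^\T Px$. Vertical stacking is $[a;b]$, the pseudoinverse is $(\cdot)^\dagger$, and $m\wedge p=\min\{m,p\}$. The letter $c$ stands for a sufficiently large constant that depends only on $\gamma$ and $\rho$, and may change between occurrences.

\section{Problem formulation and preliminary results}\label{sec:setup}
The dataset consists of $N$ trajectories of \eqref{eq:system} with horizon $T$, each with a fresh initial state and fresh noise:
\begin{equation}\label{eq:data}
u^i(0),\dots,u^i(T-1),\qquad x^i(0),\dots,x^i(T),\qquad y^i(0),\dots,y^i(T),\qquad i=1,\dots,N.
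\end{equation}
We call $S=NT$ the number of samples. The state is recorded during the experiments, but the learned controller sees only $y$. Our formula uses the same experiments as \cite{AP}.

\begin{assumption}[Open-loop inputs]\label{ass:inputs}
The inputs $u^i(t)$ are independent $\mc N(0,\Sigma_u)$ vectors, independent of the noise and of the initial states, with $\gamma^{-1}I\preceq\Sigma_u\preceq\gamma I$.
\end{assumption}

The minimax lower bound allows more. A \emph{procedure} runs the trajectories in sequence, chooses each input as a possibly randomized function of everything recorded so far, and returns a controller. Its only constraint is that, for every plant in $\mc S$,
\begin{equation}\label{eq:budget}
\sum_{i,t}\E|u^i(t)|^4\le3\gamma^2m^2S .
\end{equation}
Assumption~\ref{ass:inputs} implies \eqref{eq:budget}. A procedure is \emph{$\varepsilon$-accurate} if, for every plant in $\mc S$, its controller satisfies $J-J^*\le\varepsilon$ with probability at least $2/3$. The \emph{sample complexity} $S^*(\varepsilon)$ is the smallest $S$ for which such a procedure exists.

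Let $\ell=T-1$ and $d=(m+p)\ell$. Define the input-output window
\[
\zeta(t)=[u(t-1);y(t)],\qquad \xi(t)=[\zeta(t);\zeta(t-1);\dots;\zeta(t-\ell+1)]\in\real^d .
\]
We start the steady-state Kalman filter at $\hat x(0)=0$. With $A_f=(I-FC)A$ and $B_f=[(I-FC)B\;\;F]$, it reads
\begin{equation}\label{eq:filter}
\hat x(t)=A_f\hat x(t-1)+B_f\zeta(t)=A\hat x(t-1)+Bu(t-1)+F\eta(t),
\end{equation}
where $\eta(t)=y(t)-C(A\hat x(t-1)+Bu(t-1))$ is the innovation. Hence, for $t\ge\ell$,
\begin{equation}\label{eq:window}
\hat x(t)=L\xi(t)+A_f^\ell\hat x(t-\ell),\qquad L=[B_f\;\;A_fB_f\;\cdots\;A_f^{\ell-1}B_f].
\end{equation}
By (A1) and (A2), the matrices $K,F,L,\Psi,\Lambda$ have norm at most $c$. The error $e=x-\hat x$ and the innovation do not depend on the input, because
\begin{equation}\label{eq:error}
e(t)=A_fe(t-1)+(I-FC)w(t-1)-Fv(t),\qquad \eta(t)=CAe(t-1)+Cw(t-1)+v(t).
\end{equation}
In steady state, $\eta$ is white with covariance $\Lambda$, and $e(t)$ is independent of $\eta(t),\eta(t-1),\dots$ and has covariance $\Sigma_e=\Sigma-F\Lambda F^\T$. The control Riccati equation gives, for all $x$ and $u$,
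\begin{equation}\label{eq:square}
|x|_{Q_x}^2+|u|_{R_u}^2+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_\Psi^2 .
\end{equation}
Averaging \eqref{eq:square} along \eqref{eq:filter} gives the standard identity, valid for every stabilizing controller,
\begin{equation}\label{eq:gap}
J-J^*=\lim_{t\to\infty}\E|u(t)-K\hat x(t)|_\Psi^2 .
\end{equation}

\begin{remark}[Absolute accuracy]
The optimal cost may grow with $n$, but our accuracy $\varepsilon$ is not scaled by it. By \eqref{eq:gap}, an excess cost $\varepsilon$ means that the controller stabilizes the plant and reproduces the input $K\hat x(t)$ with mean square error at most $\gamma\varepsilon$, however large $n$ is.
\end{remark}

\section{Data-driven formulas and fundamental limits for LQG control}\label{sec:main}
Let $q_1\ge\dots\ge q_n$ be the eigenvalues of $Q_x$, let $q_{n+1}=0$, and let $r_k=q_1^2+\dots+q_k^2$. The rate that governs the problem is
\begin{equation}\label{eq:rate}
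\Phi(N)=\frac{mp}{N}+\min_{0\le k\le n}\Big\{\frac{mp\,r_k}{N^2}+(m\wedge p)\,q_{k+1}^2\Big\}.
\end{equation}
Let $k$ attain this minimum, and let $Q_k$ be obtained from $Q_x$ by keeping its $k$ largest eigenvalues and setting the others to zero.

Take $T\ge2$ and $N$ even, and split the trajectories into two halves. For the half $i\in\{1,2\}$, let $Z_i$ and $X_i$ have as columns the windows $\xi(\ell)$ and the states $x(\ell)$. For the whole dataset, let $Z$ and $Y_+$ have as columns the vectors $[\xi(\ell);u(\ell)]$ and $y(\ell+1)$. Set
\begin{equation}\label{eq:estimates}
L_i=X_iZ_i^\dagger,\qquad
\Gamma^\D=\tfrac12\big(L_1^\T Q_kL_2+L_2^\T Q_kL_1\big),\qquad
G^\D=Y_+Z^\dagger .
\end{equation}
Given a window $\xi_0$ and inputs $u_0,\dots,u_{2\ell-1}$, predict the subsequent windows by
\begin{equation}\label{eq:predict}
\zeta_{j+1}=\big[u_j;\,G^\D[\xi_j;u_j]\big],\qquad
\xi_{j+1}=[\zeta_{j+1};\ \text{first $\ell-1$ blocks of }\xi_j].
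\end{equation}
Let $M$ be the matrix that maps $[\xi_0;u_0;\dots;u_{2\ell-1}]$ to $[\xi_0;\dots;\xi_{2\ell}]$, and let
\begin{equation}\label{eq:H}
H=\begin{bmatrix}H_{\xi\xi}&H_{\xi u}\\H_{u\xi}&H_{uu}\end{bmatrix}
=M^\T\blkdiag(I_{2\ell}\otimes\Gamma^\D,\,I_d)\,M+\blkdiag(0_{d\times d},\,I_{2\ell}\otimes R_u).
\end{equation}

\begin{theorem}[Data-driven LQG gain]\label{thm:upper}
Let the plant be in $\mc S$, let Assumption~\ref{ass:inputs} hold, and let $\delta\in(0,1/2)$. Suppose that
\[
\varepsilon:=c\,T^4\log(1/\delta)\,\big(\Phi(N)+(m\wedge p)\rho^{2T}\big)\le1 .
\]
Then, with probability at least $1-\delta$, we have $H_{uu}\succ0$, and the controller
\begin{equation}\label{eq:gain}
u(t)=\KD\,\xi(t),\qquad \KD=-[I_m\;\;0]\,H_{uu}^{-1}H_{u\xi},
\end{equation}
internally stabilizes \eqref{eq:system} and satisfies $J-J^*\le\varepsilon$.
\end{theorem}

Appendix~B contains the proof. We make three observations. First, the theorem has no further condition on $N$, and $T$ need not grow with $n$. The constant is not affected by the exponential growth of the data when $A$ is unstable. Second, \eqref{eq:gain} involves no Riccati equation and no closed-loop experiment. It does use a predictor $G^\D$ of the output, but this predictor is computed without the states and cannot determine a state-weighted controller. Third, the states enter only through $\Gamma^\D$, which estimates the $d\times d$ matrix $L^\T Q_xL$. Each $L_i$ is essentially the data-driven Kalman filter of \cite{AP}, and it is dominated by noise when $N\ll n$. The two errors are independent and thus nearly orthogonal in $\real^n$, so the product can be accurate when neither factor is.

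\begin{example}[Failure of certainty equivalence]\label{ex:family}
Let $x=[z;s]$ with $s\in\real^p$, let $Q_x=\blkdiag(Q_z,Q_s)$, let $Q_w$, $R_v$, $\Sigma_0$ be identity matrices, and let
\begin{equation}\label{eq:family}
z(t+1)=A_zs(t)+B_zu(t)+w_z(t),\qquad s(t+1)=w_s(t),\qquad y(t)=s(t)+v(t).
\end{equation}
The output is white with covariance $2I$, and $s-y/2$ is independent of it. Completing the square with $V=B_z^\T Q_zB_z$ gives
\begin{equation}\label{eq:familycost}
J-J^*=\lim_{t\to\infty}\E|u(t)-K_*y(t)|_{R_u+V}^2,\qquad K_*=-\tfrac12(R_u+V)^{-1}B_z^\T Q_zA_z .
\end{equation}
Now take $m=p=1$, $Q_x=I$, $R_u=\Sigma_u=1$, and let $A_z=B_z$ be a unit vector, so that $K_*=-1/4$. Let $S\to\infty$ with $n/S\to\alpha\in[0,\infty]$. The Gram matrix of the least squares estimate of $[A_z\;B_z]$ exceeds the true one by $(n/S)(I+o(1))+o(1)$, in probability. Substituting this estimate in \eqref{eq:familycost} thus gives a gain that tends to $-1/(4+2\alpha)$. For $N\approx n^{2/3}$ and $T\approx\log n$, this design is asymptotically no better than $u=0$, whereas the excess cost of \eqref{eq:gain} tends to zero.
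\end{example}

The next result shows that each term in \eqref{eq:rate} is necessary. From now on, $\gamma_0$ is a sufficiently large absolute constant.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\gamma\ge\gamma_0$, $n\ge m+2p$, and $q_m\ge1/\gamma$. If an $\varepsilon$-accurate procedure uses $S$ samples, then
\[
\varepsilon\ge c^{-1}\min\{1,\Phi(S)\}.
\]
\end{theorem}

Appendix~C contains the proof, and shows that the bound persists if the plant is known to be controllable and observable. Since $\Phi(NT)\ge\Phi(N)/T^2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithmic factors once $T$ is chosen logarithmic. In particular, adaptive experiments and state feedback during training save at most such factors.

\begin{corollary}[Sample complexity of LQG control]\label{cor:main}
Let $Q_x=I$, $\gamma\ge\gamma_0$, $n\ge m+2p$, and $0<\varepsilon<1/c$. Then
\[
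\frac1c\Big(\frac{mp}{\varepsilon}+\sqrt{\frac{nmp}{\varepsilon}}\Big)\le S^*(\varepsilon)\le
c\Big(\frac{mp}{\varepsilon}+\sqrt{\frac{nmp}{\varepsilon}}\Big)\log^5\frac{2mp}{\varepsilon}.
\]
\end{corollary}

Indeed, here $\Phi(N)=mp/N+\min\{nmp/N^2,\,m\wedge p\}$. The left inequality follows from Theorem~\ref{thm:lower}. The right one follows from Theorem~\ref{thm:upper} with $\delta=1/3$, $T=\lceil c\log(2mp/\varepsilon)\rceil$, and $N$ of order $T^4(mp/\varepsilon+\sqrt{nmp/\varepsilon})$.

\begin{example}[Dimension-free rates]
Fix $m=p=1$ and let $q_j=j^{-\alpha}$ with $\alpha>0$. For $n\ge N^2$, the choice $k=N^2$ gives the correct order in \eqref{eq:rate}, and $\Phi(N)$ is of order $N^{-\min\{1,4\alpha\}}$. Up to logarithms, the usual rate $1/N$ therefore holds uniformly in $n$ exactly when $\alpha\ge1/4$. This includes weights whose trace diverges, even with $Q_w=I$.
\end{example}

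We next compare the controller with its factors. For an orthogonal matrix $O$, the \emph{rotated plant} is \eqref{eq:system} written for the state $Ox$. When $Q_x=I$, all rotations of a plant in $\mc S$ belong to $\mc S$ and share the same LQG controller. Each of the matrices $B$, $C^\T$, $K^\T$, $F$, and $L$ is multiplied on the left by $O$.

\begin{theorem}[LQR gain, Kalman filter, and model]\label{thm:factors}
Let $Q_x=I$, fix any plant in $\mc S$ with $Q_w\succeq\gamma^{-1}I$, and let $\Theta$ be one of its matrices $B$, $C^\T$, $K^\T$, $F$, $L$. Draw $O$ uniformly from the orthogonal group, and collect \eqref{eq:data} from the rotated plant under Assumption~\ref{ass:inputs}. Every estimator $\hat\Theta$, even one that knows the unrotated plant, satisfies
\[
\E\|\hat\Theta-O\Theta\|_\F^2\ge\Big(1-\frac{c\,\nu S}{n}\Big)\|\Theta\|_\F^2,\qquad \nu=\sum_{t=0}^T\|A^t\|^2 .
\]
\end{theorem}

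Appendix~D contains the proof. The estimate $\hat\Theta=0$ has error $\|\Theta\|_\F^2$, and $\nu\le(T+1)\gamma^{2T}$ regardless of $n$. Fix $m$, $p$, and $\varepsilon$, and let $n$ grow. Then $O(\sqrt n)$ trajectories of fixed length give an $\varepsilon$-optimal controller. The same data improve on the zero estimate of the LQR gain or of the Kalman filter only by a fraction $O(n^{-1/2})$, and a fixed improvement takes $\Omega(n)$ such trajectories. This gap holds for every plant covered by the theorem, and not only in the worst case.

The last result measures what is gained by recording the state, a modeling choice discussed in \cite[Remark~1]{AP}.

\begin{theorem}[State versus cost measurements]\label{thm:cost}
Let $Q_x=I$, $\gamma\ge\gamma_0$, and $n\ge m+2p$. If an $\varepsilon$-accurate procedure uses $S$ samples and observes only inputs, outputs, and the stage costs $|x(t)|^2+|u(t)|_{R_u}^2$, then
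\[
\varepsilon\ge c^{-1}\min\{1,\,nmp/S\}.
\]
\end{theorem}

Appendix~E contains the proof. The bound applies, under the budget \eqref{eq:budget}, to cost-driven representation learning \cite{Tian} and to policy search from cost evaluations. For $n\ge mp/\varepsilon$, state measurements reduce the sample complexity from at least order $nmp/\varepsilon$ to about its square root.

\section{Conclusion}\label{sec:concl}
The minimax excess cost of LQG control from input, state, and output data is \eqref{eq:rate} up to logarithmic factors, and a closed-form gain attains it. For plants with many states and few actuators and sensors, the optimal controller can be learned long before the LQR gain, the Kalman filter, or the state-space model. We have not determined the exact logarithmic factors or the sharp dependence on $\gamma$ and $\rho$. Our formula also relies on many short trajectories, and we leave open whether a single long trajectory achieves the same rate.

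\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Technical lemmas}

\begin{lemma}[Gaussian matrices]\label{lem:gauss}
Let $W\in\real^{i\times j}$ have independent $\mc N(0,1)$ entries, and let $\Xi$ be a fixed matrix with $i$ columns. Each of the following holds with probability at least $1-\delta$, the second for $j\ge i$:
\[
\|\Xi W\|\le\|\Xi\|_\F+\|\Xi\|\big(\sqrt j+\sqrt{2\log(1/\delta)}\big),\qquad
\sigma_{\min}(W)\ge\sqrt j-\sqrt i-\sqrt{2\log(1/\delta)}.
\]
\end{lemma}
See \cite[Propositions~10.1 and~10.3]{HMT} and \cite[Section~5.3.1]{Versh}.

\begin{lemma}[Fisher information and estimation]\label{lem:fano}
Let $\theta\in\real^{m\times p}$ have independent $\mc N(0,\tau^2)$ entries. Let the data have a positive density $f_\theta$ that is smooth in $\theta$, and let $\mc I(\theta)=\E_\theta\|\nabla_\theta\log f_\theta\|_\F^2$. If $\tau^2\,\E\,\mc I(\theta)\le mp$, then every estimator satisfies
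\[
\Pr\big(\|\hat\theta-\theta\|_\F^2\le e^{-25}\tau^2mp\big)\le1/10 .
\]
\end{lemma}
\begin{proof}
The Gaussian logarithmic Sobolev inequality \cite{Gross} states that a law with density $h$ relative to the prior has relative entropy at most $\tau^2/2$ times its mean of $\|\nabla\log h\|_\F^2$. For the posterior, $\nabla\log h=\nabla_\theta\log f_\theta$. Averaging over the data, the mutual information between $\theta$ and the data is at most $mp/2$.

If $\hat\theta$ were independent of $\theta$, Anderson's inequality and the Chernoff bound $\Pr(\chi^2_{j}\le\kappa j)\le(e\kappa)^{j/2}$ would give the event probability at most $e^{-12mp}$. By data processing, its actual probability $\pi$ satisfies $12mp\,\pi-\log2\le mp/2$. Hence $\pi\le1/10$.
\end{proof}

\begin{lemma}[Cross moments under adaptive regressors]\label{lem:adaptive}
Let $g_j=[g_j';g_j'']\sim\mc N(0,I_{m+p})$, $j=1,\dots,k$, be independent, with $g_j'\in\real^m$. At each step $t=1,\dots,S$, a regressor $\phi_t=[\phi_t';\phi_t'']$ is chosen from the past and from independent randomness. Then $\sigma_jg_j^\T\phi_t+w_{j,t}$ is observed for all $j$, where the $\sigma_j$ are fixed and the $w_{j,t}$ are independent $\mc N(0,1)$. If $\sum_t|\phi_t'|^2\le\alpha'$ and $\sum_t|\phi_t''|^2\le\alpha''$ almost surely, then
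\[
\E\Big\|\sum_j\E\big[g_j'g_j''^{\T}\,\big|\,\text{data}\big]\Big\|_\F^2\le8\alpha'\alpha''\sum_j\sigma_j^4 .
\]
\end{lemma}
\begin{proof}
The rule that selects the regressors contributes no factor involving the $g_j$ to the likelihood. After $t$ steps, the $g_j$ are therefore independent and Gaussian under the posterior, with means $\mu_j(t)$ and covariances $I-\Omega_j(t)$, where
\[
0\preceq\Omega_j(t)=I-\Big(I+\sigma_j^2\sum_{i\le t}\phi_i\phi_i^\T\Big)^{-1}\preceq\sigma_j^2\sum_{i\le t}\phi_i\phi_i^\T .
\]
The two diagonal blocks of $\Omega_j(t)$ thus have traces at most $\sigma_j^2\alpha'$ and $\sigma_j^2\alpha''$.

Let $Y_j(t)$ be the posterior mean of $g_j'g_j''^{\T}$. It is a martingale with $Y_j(0)=0$. Given the past and $\phi_t$, its increments for different $j$ are independent. Hence $\E\|\sum_jY_j(S)\|_\F^2=\sum_j\E\|Y_j(S)\|_\F^2$.

Drop the index $j$. We have $Y=\mu'\mu''^{\T}-\Omega_{12}$, where $\Omega_{12}$ is the off-diagonal block of $\Omega$. Since $\Omega\succeq0$,
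\[
\|\Omega_{12}\|_\F^2\le\tr\Omega_{11}\,\tr\Omega_{22}\le\sigma^4\alpha'\alpha''.
\]
The posterior mean obeys $\mu(t)=\mu(t-1)+h_t\omega_t$. Here $h_t$ is determined by the past and $\phi_t$, it satisfies $h_th_t^\T=\Omega(t)-\Omega(t-1)$, and $\omega_t$ is conditionally $\mc N(0,1)$. Put $b_t=\sigma^2\alpha'-\sum_{i\le t}|h_i'|^2\ge0$. For fixed vectors $\mu$ and $h$,
\[
\E|\mu+h\omega|^2=|\mu|^2+|h|^2,\qquad \E|\mu+h\omega|^4\le|\mu|^4+6|\mu|^2|h|^2+3|h|^4 .
\]
It follows that $|\mu'(t)|^4+6b_t|\mu'(t)|^2+3b_t^2$ is a supermartingale, so $\E|\mu'(S)|^4\le3(\sigma^2\alpha')^2$. The same argument applies to $\mu''$, and Cauchy--Schwarz gives $\E|\mu'|^2|\mu''|^2\le3\sigma^4\alpha'\alpha''$. Therefore $\E\|Y(S)\|_\F^2\le(6+2)\sigma^4\alpha'\alpha''$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\Gamma=L^\T Q_xL$ and $G=[CAL\;\;CB]$. We bound (i) the errors of $\Gamma^\D$ and $G^\D$, (ii) their effect on the gain, and (iii) the effect of the gain on the cost.

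\smallskip\noindent\emph{(i) Estimation errors.}

\begin{lemma}[Regression model]\label{lem:regression}
Under Assumption~\ref{ass:inputs}, $\Cov[\xi(\ell);u(\ell)]\succeq c^{-1}I$. Given this vector, $x(\ell)$ and $y(\ell+1)$ are Gaussian, with fixed covariances of norm at most $c$ and with means $\bar L\xi(\ell)$ and $\bar G[\xi(\ell);u(\ell)]$, where $\|\bar L-L\|+\|\bar G-G\|\le c\rho^\ell$.
\end{lemma}
\begin{proof}
Let $\bar\eta=[\eta(1);\dots;\eta(\ell)]$ and $\omega=[u(0);\dots;u(\ell-1);\bar\eta]$. By \eqref{eq:filter}, $\omega=\mc V\xi(\ell)$ for a matrix $\mc V$. This matrix is invertible, because the outputs can be recovered recursively from $\omega$. It has norm at most $c$, because it is a convolution with a kernel that decays as $c\rho^t$.

By \eqref{eq:error}, the pair $(\bar\eta,e(\ell))$ is independent of the inputs. Its dependence on $e(0)=x(0)$ is through $\mc O=[CA;CAA_f;\dots;CAA_f^{\ell-1}]$ and $A_f^\ell$, respectively, and $\|\mc O\|\le c$. If $\Sigma_0$ were equal to $\Sigma_e$, the filter would be in steady state. Comparing with that case gives
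\begin{gather*}
\Cov\bar\eta=I\otimes\Lambda+\mc O(\Sigma_0-\Sigma_e)\mc O^\T,\qquad
\Cov(e(\ell),\bar\eta)=A_f^\ell(\Sigma_0-\Sigma_e)\mc O^\T,\\
\Cov e(\ell)=\Sigma_e+A_f^\ell(\Sigma_0-\Sigma_e)(A_f^\ell)^\T,\qquad
I\otimes\Lambda\succeq\mc O\Sigma_e\mc O^\T .
\end{gather*}
Since $\Sigma_0\succeq\gamma^{-2}\Sigma_e$, we obtain $\Cov\bar\eta\succeq\gamma^{-2}I\otimes\Lambda\succeq\gamma^{-3}I$. Thus $\Cov\omega\succeq\gamma^{-3}I$ and $\Cov\xi(\ell)\succeq\gamma^{-3}\|\mc V\|^{-2}I$. The input $u(\ell)$ is independent of $(\xi(\ell),x(\ell))$, which proves the first claim.

By \eqref{eq:window}, $x(\ell)=L\xi(\ell)+e(\ell)$. Hence $\bar L-L=\Cov(e(\ell),\omega)(\Cov\omega)^{-1}\mc V$ has norm at most $c\rho^\ell$, and the conditional covariance of $x(\ell)$ is at most $\Cov e(\ell)\preceq cI$. The claims on $y(\ell+1)$ follow from \eqref{eq:system}, with $\bar G=[CA\bar L\;\;CB]$.
\end{proof}

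\begin{lemma}[Errors of $\Gamma^\D$ and $G^\D$]\label{lem:stat}
Let $\bar d=(m+p)T+\log(8/\delta)$ and $N\ge c\bar d$. With probability at least $1-\delta$,
\[
\max\{\|\Gamma^\D-\Gamma\|,\|G^\D-G\|,\rho^\ell\}\le\Delta:=c\Big(\rho^\ell+q_{k+1}+\sqrt{\frac{\bar d}N}+\frac{\sqrt{r_k\bar d}}{N}\Big).
\]
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:gauss} eight times, each with failure probability $\delta/8$. Together with Lemma~\ref{lem:regression}, it shows that $D_i=(Z_iZ_i^\T)^{-1/2}$, $i=1,2$, and $(ZZ^\T)^{-1/2}$ have norm at most $c/\sqrt N$.

Let $\bar\Sigma$ be the conditional covariance of $x(\ell)$. Given $Z_1$ and $Z_2$, we have $L_i=\bar L+\bar\Sigma^{1/2}W_iD_i$, where $W_1,W_2\in\real^{n\times d}$ are independent standard Gaussian matrices. With $\Xi_1=\bar L^\T Q_k\bar\Sigma^{1/2}$ and $\Xi_2=\bar\Sigma^{1/2}Q_k\bar\Sigma^{1/2}$,
\[
L_1^\T Q_kL_2-\bar L^\T Q_k\bar L=\Xi_1W_2D_2+(\Xi_1W_1D_1)^\T+D_1W_1^\T\Xi_2W_2D_2 .
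\]
The matrix $\Xi_1$ has $d$ rows and norm at most $c$, so $\|\Xi_1W_i\|\le c\sqrt{\bar d}$ for $i=1,2$. Next, $\|\Xi_2\|\le c$ and $\|\Xi_2\|_\F\le c\sqrt{r_k}$, so $\|\Xi_2W_2\|\le c(\sqrt{r_k}+\sqrt{\bar d})$. The matrix $(\Xi_2W_2)^\T$ has $d$ rows and is independent of $W_1$. Conditioning on it gives
\[
\|W_1^\T\Xi_2W_2\|\le c\sqrt{\bar d}\,\big(\sqrt{r_k}+\sqrt{\bar d}\big).
\]
Since $\bar d\le N$ and $\|\bar L^\T Q_k\bar L-\Gamma\|\le c(q_{k+1}+\rho^\ell)$, the bound on $\Gamma^\D$ follows.

Finally, given $Z$, we have $G^\D-\bar G=\bar\Lambda^{1/2}W(ZZ^\T)^{-1/2}$, with $\|\bar\Lambda\|\le c$ and $W\in\real^{p\times(d+m)}$ standard Gaussian. This has norm at most $c\sqrt{\bar d/N}$.
\end{proof}

\smallskip\noindent\emph{(ii) Error of the gain.} The matrix $\Gamma^\D$ may be indefinite, so the positivity of $H_{uu}$ is part of the claim.

\begin{lemma}[Sensitivity of the gain]\label{lem:gain}
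If $\max\{\|\Gamma^\D-\Gamma\|,\|G^\D-G\|,\rho^\ell\}\le\Delta$ and $\ell\Delta\le1/c$, then $H_{uu}\succ0$ and $\|\KD-KL\|\le c\ell\Delta$.
\end{lemma}
\begin{proof}
Along \eqref{eq:predict}, let $\hat x_j=L\xi_j$ and $a_j=u_j-K\hat x_j$. For fixed $\xi_0$, the map from $(u_j)$ to $(a_j)$ is an affine bijection. A symbol without its index denotes the stacked sequence. The definitions of $L$ and $G$ give
\begin{equation}\label{eq:latent}
\hat x_{j+1}=A\hat x_j+Bu_j+f_j=(A+BK)\hat x_j+Ba_j+f_j,
\end{equation}
where $f_j=F(G^\D-G)[\xi_j;u_j]-A_f^\ell B_f\,(\text{last block of }\xi_j)$. Moreover,
\begin{equation}\label{eq:local}
|f_j|\le c\Delta(|\xi_j|+|a_j|),\qquad |\zeta_{j+1}|\le c(|\hat x_j|+|a_j|+\Delta|\xi_j|).
\end{equation}
By (A2), \eqref{eq:latent}, and \eqref{eq:local}, $|\hat x|+|\zeta|\le c(|\xi_0|+|a|+\Delta|\xi|)$. Each block belongs to at most $\ell$ windows, so $|\xi|\le\sqrt\ell\,(|\xi_0|+|\zeta|)$. Since $\sqrt\ell\Delta$ is small, these two inequalities give
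\begin{equation}\label{eq:energy}
|\xi|\le c\sqrt\ell\,(|\xi_0|+|a|),\qquad |\hat x|\le c(|\xi_0|+|a|),\qquad |f|\le c\sqrt\ell\Delta(|\xi_0|+|a|).
\end{equation}
The final window consists of $\zeta_{\ell+1},\dots,\zeta_{2\ell}$. By \eqref{eq:latent}, $(\sum_{j\ge\ell}|\hat x_j|^2)^{1/2}\le c(\rho^\ell|\xi_0|+|a|+|f|)$. Hence \eqref{eq:local} and \eqref{eq:energy} imply
\begin{equation}\label{eq:terminal}
|\xi_{2\ell}|\le c\big(|a|+\sqrt\ell\Delta|\xi_0|\big).
\end{equation}

Let $\mc J$ be the quadratic form of $H$, and let $\mc J_0=\sum_{j<2\ell}(|\hat x_j|_{Q_x}^2+|u_j|_{R_u}^2)\ge0$. By \eqref{eq:H}, and by summing \eqref{eq:square} along \eqref{eq:latent},
\begin{equation}\label{eq:forms}
\mc J=\mc J_0+|\xi_{2\ell}|^2+\mc E_1,\qquad
\mc J_0+|L\xi_{2\ell}|_P^2=|L\xi_0|_P^2+\sum_{j<2\ell}|a_j|_\Psi^2+\mc E_2,
\end{equation}
where $\mc E_1=\sum_{j<2\ell}\xi_j^\T(\Gamma^\D-\Gamma)\xi_j$ and $\mc E_2=\sum_{j<2\ell}(2\hat x_{j+1}-f_j)^\T Pf_j$. By \eqref{eq:energy}, these are quadratic forms in $(\xi_0,a)$ whose symmetric matrices have norm at most $c\ell\Delta$.

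Write $\mc J=a^\T\mc H_1a+2a^\T\mc H_2\xi_0+\xi_0^\T\mc H_3\xi_0$. For $\xi_0=0$, the inequality $|L\xi_{2\ell}|_P^2\le c|\xi_{2\ell}|^2$ and \eqref{eq:forms} give
\[
\mc J\ge c^{-1}\big(\mc J_0+|L\xi_{2\ell}|_P^2\big)-|\mc E_1|\ge c^{-1}|a|^2-c\ell\Delta|a|^2 .
\]
For $\ell\Delta$ small enough, this yields $\mc H_1\succeq c^{-1}I$, and so $H_{uu}\succ0$. By \eqref{eq:forms}, the cross term $\mc H_2$ comes only from $\mc E_1+\mc E_2$ and from $\xi_{2\ell}^\T(I-L^\T PL)\xi_{2\ell}$. With \eqref{eq:terminal}, we get $\|\mc H_2\|\le c\ell\Delta$. The minimizer $a=-\mc H_1^{-1}\mc H_2\xi_0$ thus satisfies $|a|\le c\ell\Delta|\xi_0|$. Its first input is $\KD\xi_0=KL\xi_0+a_0$, which proves the claim.
\end{proof}

\smallskip\noindent\emph{(iii) Closed-loop cost.}

\begin{lemma}[Stability and excess cost]\label{lem:loop}
If $\max\{\|K'-KL\|,\rho^\ell\}\le\beta$ and $\sqrt\ell\beta\le1/c$, then $u(t)=K'\xi(t)$ is internally stabilizing and $J-J^*\le c(m\wedge p)\ell\beta^2$.
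\end{lemma}
\begin{proof}
Let $a(t)=u(t)-K\hat x(t)$. By \eqref{eq:filter},
\[
\hat x(t)=(A+BK)\hat x(t-1)+Ba(t-1)+F\eta(t),
\]
and $\zeta(t)$ is a linear function, of norm at most $c$, of $\hat x(t-1)$, $a(t-1)$, and $\eta(t)$. The systems from $(a,\eta)$ to $\hat x$ and to $\xi$ therefore have stable realizations, are strictly causal in $a$, and have $\mc H_\infty$ norms at most $c$ and $c\sqrt\ell$. For $t\ge\ell$, equation \eqref{eq:window} closes the loop through
\[
a(t)=(K'-KL)\xi(t)-KA_f^\ell\hat x(t-\ell).
\]
Thus $a=\mc T_1a+\mc T_2\eta$, with $\|\mc T_i\|_\infty\le c\sqrt\ell\beta\le1/2$. By the small gain theorem \cite{ZDG}, this loop is internally stable. It is driven by the stable system \eqref{eq:error}, and $x=\hat x+e$, so the whole closed loop is internally stable.

The transfer matrix $\mc T=(I-\mc T_1)^{-1}\mc T_2$ from $\eta$ to $a$ is $m\times p$. Its squared $\mc H_2$ norm is therefore at most $(m\wedge p)\|\mc T\|_\infty^2\le c(m\wedge p)\ell\beta^2$. Now apply \eqref{eq:gap}.
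\end{proof}

To conclude, note that $(m\wedge p)\bar d\le c\,mp\,T\log(1/\delta)$. By the choice of $k$, the quantity $\Delta$ in Lemma~\ref{lem:stat} satisfies
\[
(m\wedge p)\,\ell^3\Delta^2\le c\,T^4\log(1/\delta)\big(\Phi(N)+(m\wedge p)\rho^{2T}\big).
\]
If the constant in the theorem is large enough, then $\varepsilon\le1$ implies both $N\ge c\bar d$ and $\ell^{3/2}\Delta\le1/c$. Lemmas~\ref{lem:stat}, \ref{lem:gain}, and~\ref{lem:loop} then apply, the last with $\beta=c\ell\Delta$. They give $J-J^*\le c(m\wedge p)\ell^3\Delta^2\le\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We (i) reduce control to the estimation of a matrix, (ii) obtain the first term of $\Phi$, (iii) obtain a bound for each truncation level $k$, and (iv) combine these bounds.

\smallskip\noindent\emph{(i) Reduction to estimation.}
Use the plants \eqref{eq:family} in an eigenbasis of $Q_x$, with $Q_z=\operatorname{diag}(q_1,\dots,q_{n-p})$. Direct substitution in the Riccati equations gives
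\[
K=[0\;\;2K_*],\quad F=[0;I/2],\quad A_f=A,\quad \Sigma=\blkdiag(I+A_zA_z^\T/2,\,I),\quad 0\preceq P\preceq Q_x+A^\T Q_xA .
\]
Also $A^2=(A+BK)^2=0$ and $\|K\|\le\sqrt\gamma\|A_z\|$. Suppose that $\|A_z\|,\|B_z\|\le30$. Then $\|A+BK\|\le30+900\sqrt\gamma\le\gamma\rho$ for $\gamma\ge\gamma_0$, and the plant belongs to $\mc S$.

Number the transitions $t=1,\dots,S$. Transition $t$ reveals $z_t^+=A_zs_t+B_zu_t+w_t$, and the $s_t$ are independent $\mc N(0,I)$ vectors. No other factor of the likelihood involves $(A_z,B_z)$. We halt the experiment just before the first transition $t$ for which
\begin{equation}\label{eq:halt}
\sum_{i\le t}|u_i|^4>60\gamma^2m^2S\qquad\text{or}\qquad\Big\|\sum_{i\le t}s_is_i^\T\Big\|>12(S+p).
\end{equation}
For a plant in $\mc S$, this happens with probability at most $1/20+1/20$, by \eqref{eq:budget}, Markov's inequality, and Lemma~\ref{lem:gauss}. From now on, the data are those of the halted experiment, and sums run over executed transitions.

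Let $\hat K$ be the feedthrough matrix from $y(t)$ to $u(t)$ of the returned controller, and set $\hat K=0$ if the experiment was halted. Since $y$ is white, \eqref{eq:familycost} shows that a controller with feedthrough $\hat K$ has $J-J^*\ge(2/\gamma)\|\hat K-K_*\|_\F^2$. Therefore
\begin{equation}\label{eq:success}
\Pr\big(\|\hat K-K_*\|_\F^2\le c\varepsilon\big)\ge1/2\qquad\text{whenever }\|A_z\|,\|B_z\|\le30 .
\end{equation}

\smallskip\noindent\emph{(ii) The term $mp/S$.}
Let $B_z=[I_m;0]$ and $A_z=B_z\theta$, with $\theta$ as in Lemma~\ref{lem:fano} and $\tau^2\le1/(mp)$. Then $\|A_z\|\le30$ with probability at least $0.9$. Here $V\succeq\gamma^{-1}I$ because $q_m\ge1/\gamma$, and $K_*=-\frac12(R_u+V)^{-1}V\theta$. By \eqref{eq:success}, the estimator $\hat\theta=-2V^{-1}(R_u+V)\hat K$ satisfies $\|\hat\theta-\theta\|_\F^2\le c\varepsilon$ with probability at least $0.45$. Lemma~\ref{lem:fano} thus gives the implication
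\begin{equation}\label{eq:implication}
\tau^2\le\frac1{mp}\quad\text{and}\quad\tau^2\,\E\,\mc I(\theta)\le mp\qquad\Longrightarrow\qquad c\varepsilon\ge\tau^2mp .
\end{equation}
The score $\sum_tB_z^\T w_ts_t^\T$ is a martingale, so $\mc I(\theta)\le mpS$. Taking $\tau^2=\min\{1/S,1/(mp)\}$ yields
\begin{equation}\label{eq:param}
c\varepsilon\ge\min\{1,mp/S\}.
\end{equation}
This proves the theorem if $S\le mp$. Assume from now on that $S\ge mp$.

\smallskip\noindent\emph{(iii) The terms that involve the weight.}
We claim that, for $1\le k\le n-p$,
\begin{equation}\label{eq:claim}
c\varepsilon\ge\min\big\{mp\,r_k/S^2,\ (m\wedge p)q_k^2\big\}.
\end{equation}
We may assume $q_k>0$. Let $\bar q=q_1+\dots+q_k$. If $\bar q\le S$, then $r_k\le S$ and \eqref{eq:claim} follows from \eqref{eq:param}. So let $\bar q>S$, and define
\[
\sigma_j^2=q_j/\bar q\quad(j\le k),\qquad \mu=\sum_{j\le k}q_j\sigma_j^2=r_k/\bar q\in[q_k,1].
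\]
Note that $\sum_j\sigma_j^2=1$ and $\sum_j\sigma_j^4=\mu^2/r_k$.

\emph{Prior.} Take $g_j$ as in Lemma~\ref{lem:adaptive}. For $j\le k$, let the $j$th rows of $B_z$ and of a matrix $A_0$ be $\sigma_jg_j'^{\T}$ and $\sigma_jg_j''^{\T}$, and let their other rows be zero. Set
\[
A_z=A_0+B_z\theta,
\]
where $\theta$ is independent of the $g_j$ and is as in Lemma~\ref{lem:fano}, with $\tau^2\le1/\max\{m,p\}$. Thus $\theta$ appears only as a correlation between the rows of two unknown matrices. Since $\sigma_j^2\le1/(mp)$, Lemma~\ref{lem:gauss} with $\delta=1/30$ shows that $\|B_z\|,\|A_0\|,\|\theta\|\le5$ with probability at least $0.9$. On this event $\|A_z\|\le30$.

\emph{Information.} The gradient in $\theta$ of the log-density of $(A_z,B_z)$ given $\theta$ is $\sum_jg_j'g_j''^{\T}$. Differentiating under the integral, the score of the data is the conditional mean of this matrix given the data and $\theta$. For fixed $\theta$, the $j$th entry of $z_t^+$ is $\sigma_jg_j^\T\phi_t$ plus standard noise, where $\phi_t=[u_t+\theta s_t;s_t]$. Set $\phi_t=0$ after halting. By \eqref{eq:halt}, Cauchy--Schwarz, and $S\ge p$,
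\[
\sum_t|u_t+\theta s_t|^2\le\big(16\gamma m+48\|\theta\|_\F^2\big)S,\qquad\sum_t|s_t|^2\le24pS .
\]
Since $\E\|\theta\|_\F^2\le m$, Lemma~\ref{lem:adaptive} gives $\E\,\mc I(\theta)\le c_1mpS^2\mu^2/r_k$, with $c_1$ depending only on $\gamma$. Lemma~\ref{lem:fano} therefore applies with
\[
\tau^2=\min\Big\{\frac1{\max\{m,p\}},\ \frac{r_k}{c_1S^2\mu^2}\Big\}.
\]

\emph{Recovering $\theta$ from the controller.} By \eqref{eq:familycost} and the resolvent identity,
\begin{equation}\label{eq:fluct}
-2K_*-\mu(R_u+\mu I)^{-1}\theta=(R_u+V)^{-1}\Big[B_z^\T Q_zA_0+(V-\mu I)(R_u+\mu I)^{-1}R_u\theta\Big].
\end{equation}
Let $\kappa=\sum_jq_j^2\sigma_j^4\le1/\bar q<1/S$. Then $\E\|B_z^\T Q_zA_0\|_\F^2=mp\kappa$ and $\E\|V-\mu I\|_\F^2=m(m+1)\kappa$. The mean squared Frobenius norm of \eqref{eq:fluct} is thus at most
\[
2\gamma^2\big(mp+\tau^2pm(m+1)\big)\kappa\le6\gamma^2mp/S .
\]
Let $\hat\theta=-2\mu^{-1}(R_u+\mu I)\hat K$. By \eqref{eq:success}, Markov's inequality, and \eqref{eq:param}, with probability at least $0.45-0.1$,
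\[
\mu^2\|\hat\theta-\theta\|_\F^2\le c(\varepsilon+mp/S)\le c\varepsilon .
\]
Lemma~\ref{lem:fano} forces $c\varepsilon\ge\mu^2\tau^2mp=\min\{(m\wedge p)\mu^2,\ mp\,r_k/(c_1S^2)\}$. Since $\mu\ge q_k$, this proves \eqref{eq:claim}.

\smallskip\noindent\emph{(iv) Combining the bounds.}
For $k>n-p$ we have $q_k\le q_{n-p}$ and $r_k\le2r_{n-p}$, because $n-p\ge n/2$. Hence \eqref{eq:claim} holds for all $1\le k\le n$. Let $k$ be the largest index with $mp\,r_k/S^2\le(m\wedge p)q_k^2$, or $k=0$ if there is none. Then \eqref{eq:claim} at $k$ gives $mp\,r_k/S^2\le c\varepsilon$, and \eqref{eq:claim} at $k+1$ gives $(m\wedge p)q_{k+1}^2\le c\varepsilon$. These inequalities are trivial for $k=0$ and $k=n$, respectively. With \eqref{eq:param}, they give $\Phi(S)\le c\varepsilon$. \qed

\begin{remark}[Minimal plants]
Accuracy and the budget were used only to derive \eqref{eq:success}. It suffices to assume them for plants with $(A,B)$ and $(A,Q_w^{1/2})$ controllable and $(A,C)$ and $(A,Q_x^{1/2})$ observable, as in \cite{AP}. Indeed, such plants are dense, and the plants in \eqref{eq:success} are interior points of $\mc S$ for large $\gamma_0$. On any plant in $\mc S$, the coefficient of $\eta(t)$ in $u(t)-K\hat x(t)$ is $\hat K-KF$, so \eqref{eq:gap} gives $J-J^*\ge\gamma^{-2}\|\hat K-KF\|_\F^2$. Along a sequence of plants converging to \eqref{eq:family}, we have $KF\to K_*$, and the laws of the data converge in total variation by Scheff\'e's lemma. Thus \eqref{eq:success} passes to the limit.
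\end{remark}

\subsection{Proof of Theorem~\ref{thm:factors}}
Let $\bar S=N(T+1)$. We may assume $n\ge2(\bar S+2)$, since otherwise the bound is trivial for $c\ge8$. Let $X\in\real^{n\times\bar S}$ collect all states of an experiment on the unrotated plant, run independently of $O$. The estimator sees the same inputs and outputs, together with $OX$.

Let $\Pi$ be the orthogonal projector onto the range of $X$, and let $O'=O(2\Pi-I)$. Given the unrotated experiment, $O'$ is also uniform, and $O'X=OX$. By the parallelogram law,
\begin{equation}\label{eq:reflect}
\E\|\hat\Theta-O\Theta\|_\F^2=\tfrac12\E\big[\|\hat\Theta-O\Theta\|_\F^2+\|\hat\Theta-O'\Theta\|_\F^2\big]
\ge\tfrac14\E\|(O-O')\Theta\|_\F^2=\|\Theta\|_\F^2-\E\|\Pi\Theta\|_\F^2 .
\end{equation}
It remains to prove $\E|\Pi b|^2\le c\nu S/n$ for each fixed unit vector $b$.

The map from a state trajectory to $[x(0);x(1)-Ax(0);\dots;x(T)-Ax(T-1)]$ has norm at most $1+\gamma$, and the latter vector has covariance at least $\gamma^{-1}I$. The entries of $X$ thus have joint covariance at least $\lambda I$, with $\lambda=\gamma^{-1}(1+\gamma)^{-2}$. In distribution, $X=X'+\sqrt\lambda W$, where $W$ is standard Gaussian and independent of $X'$.

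Choose an orthonormal basis whose first vector is $b$. In this basis, let $h^\T$ be the first row of $X$, and let $X_-$ contain the other rows. Then
\[
|\Pi b|^2=h^\T(X^\T X)^{-1}h\le h^\T(X_-^\T X_-)^{-1}h,
\]
and $h$ is independent of $X_-$ given $X'$. For a fixed unit vector $a\in\real^{\bar S}$, the reciprocal of $a^\T(X_-^\T X_-)^{-1}a$ is the squared distance from $X_-a$ to the subspace $X_-(a^\perp)$. Given $X'$ and this subspace, it is $\lambda$ times a noncentral chi-square variable with $n-\bar S$ degrees of freedom. Such a variable dominates the central one stochastically, so its inverse has mean at most $1/(n-\bar S-2)$. Finally, $\|\Cov x(t)\|\le c\nu$ for $t\le T$. Hence
\[
\E|\Pi b|^2\le\frac{\E|h|^2}{\lambda(n-\bar S-2)}\le\frac{c\nu S}{n}.
\]
Applying this to the columns of $\Theta$ in \eqref{eq:reflect} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}
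Use steps (i) and (ii) of Appendix~C, with $B_z=[I_m;0]$ and $A_z=B_z\theta$, and add the values of $s$ to the data. The implication \eqref{eq:implication} still holds, with $\mc I$ the Fisher information of the present data. Given $s$ and $u$, a stage cost reveals only $|z|^2$. Given the past, $|z_t^+|^2$ is noncentral chi-square with $n-p$ degrees of freedom and noncentrality $\lambda_t=|u_t+\theta s_t|^2$.

The noncentral density $f_{j,\lambda}$ is a mixture of the central densities $f_{j+2i}$, where $i$ is Poisson with mean $\lambda/2$. Hence $\partial_\lambda f_{j,\lambda}=(f_{j+2,\lambda}-f_{j,\lambda})/2$. The ratio $f_{j+2}(x)/f_j(x)=x/j$ has variance $2/j$ under $f_j$. By joint convexity of the $\chi^2$ divergence,
\[
\int\frac{(\partial_\lambda f_{j,\lambda})^2}{f_{j,\lambda}}=\frac14\chi^2(f_{j+2,\lambda}\,\|\,f_{j,\lambda})\le\frac1{2j}.
\]
We have $\nabla_\theta\lambda_t=2(u_t+\theta s_t)s_t^\T$, and the scores of different transitions are orthogonal. Therefore
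\[
\E\,\mc I(\theta)\le\frac{4}{n-p}\,\E\sum_t\big(|u_t|^2|s_t|^2+|\theta s_t|^2|s_t|^2\big).
\]
By \eqref{eq:halt}, Cauchy--Schwarz, and $\E|s_t|^4\le3p^2$, the first sum has mean at most $c\,mpS$. The second has mean at most $3\tau^2mp^2S\le3pS$ when $\tau^2\le1/(mp)$. Thus $\E\,\mc I(\theta)\le c_2mpS/n$, with $c_2$ depending only on $\gamma$. Taking $\tau^2=\min\{1/(mp),\,n/(c_2S)\}$ in \eqref{eq:implication} proves the theorem. \qed

\end{document}
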